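\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\bA}{\mathbf A}
\newcommand{\bb}{\mathbf b}
\newcommand{\ii}{\mathrm i}
\newcommand{\poly}{\mathrm{poly}}

\title{A Subpolynomial Sieve for Discrete Gaussian Privacy Accounting at Fixed Budget, and a Matching Lower Bound under \#ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 2020 U.S.\ Census protects its counts with discrete Gaussian noise of many different variances. Su, Su and Wang recently computed the resulting privacy profile to very high precision by sieving the nodes of a quadrature rule. We determine how far such a computation can be accelerated in the worst case. Consider any number of sensitivity-one discrete Gaussian queries with total zCDP budget $\rho$, and an additive tolerance $\Delta=2^{-\ell}$. For $\rho\le\ell$, we give a deterministic algorithm that evaluates the profile in time $2^{O(\ell/\log(2+\ell/\rho))}$ times a polynomial in $\ell$ and the input length. Under the counting exponential time hypothesis (\#ETH), this exponent is optimal up to a constant factor for deterministic algorithms, for every regularly growing budget bound between $1/\ell$ and $\ell$. At a fixed budget, such as the Census value $4.9622$, the cost is therefore $(1/\Delta)^{\Theta(1/\log\log(1/\Delta))}$, and it becomes polynomial in $1/\Delta$ once the budget is proportional to $\log(1/\Delta)$. The algorithm sieves residue classes of a lattice in place of nodes. This change is needed: unconditionally, a fixed list of nodes for the underlying tail probabilities can require $\Omega(1/\Delta)$ entries.
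\end{abstract}

\section{Introduction}

The Disclosure Avoidance System of the 2020 Census adds independent discrete Gaussian noise \cite{CKS} to counting queries \cite{Abowd}. The variances come from splitting a total budget $\rho$, measured in zero-concentrated differential privacy (zCDP) \cite{BS}. The budget gives only an upper bound on the privacy loss. The exact loss is described by the privacy profile $\delta(\varepsilon)$, and knowing it allows the same guarantee to be met with less noise \cite{SSW24}.

Su, Su and Wang \cite{SSW26} compute this profile for the Demographic and Housing Characteristics File, using tolerance $\Delta=10^{-35}$. They put the rational budgets on a common lattice, apply the trapezoidal rule to a Fourier integral, and discard the nodes at which a factor of the characteristic function is negligible. For a representative allocation, $203$ out of about $10^6$ nodes survive. The number of nodes before sieving is proportional to the common denominator of the budgets, and no bound is proved on the number that survive. The authors ask whether the sieve can be built by lattice methods, and whether irrational budgets can be handled.

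General accountants do not settle the worst-case cost either. Methods that discretize the privacy loss \cite{KJH,GLW} have guarantees polynomial in $1/\Delta$ when $\delta(\varepsilon)$ is wanted to within $\Delta$ at a given $\varepsilon$. Murtagh and Vadhan \cite{MV16} proved that optimal composition of $(\varepsilon,\delta)$ guarantees is \#P-complete. Their hard instances are randomized responses, so the result does not cover discrete Gaussians. The profile can also be written in terms of theta functions of dimension $d$, roughly the number of queries. The algorithm of Elkies and Kieffer \cite{EK} evaluates such functions in time quasi-linear in the number of bits, with a factor $2^{O(d\log^2d)}$. Barvinok's randomized algorithm \cite{Bar} is polynomial in $d$ and in the inverse error, for a restricted range of quadratic forms. We know of no earlier bound that is both polynomial in the number of queries and subpolynomial in $1/\Delta$.

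\subsection{Contributions}

Write $\Delta=2^{-\ell}$ and
\[
 \cE(\ell,\rho)=\frac{\ell}{\log(2+\ell/\rho)}.
\]
We show that $\cE$ is the exponent of exact accounting for sensitivity-one discrete Gaussian queries. The table gives three cases. Polynomial factors are omitted, and the lower bounds concern deterministic algorithms and assume \#ETH.
\begin{center}
\begin{tabular}{ll}
\hline
Bound on the total budget & Worst-case time\\
\hline
a constant & $(1/\Delta)^{\Theta(1/\log\log(1/\Delta))}$\\
about $\log(1/\Delta)/\log\log(1/\Delta)$ & $(1/\Delta)^{\Theta(1/\log\log\log(1/\Delta))}$\\
$a\log_2(1/\Delta)$, with $0<a\le1$ fixed & $(1/\Delta)^{\Theta(1)}$\\
\hline
\end{tabular}
\end{center}

\paragraph{A sieve whose exponent does not depend on the number of queries.}
For $\rho\le\ell$, Theorem~\ref{thm:upper} computes $\delta(\varepsilon)$ in time $2^{O(\cE)}$ times a polynomial. The number of queries and the bit lengths of the budgets enter only the polynomial, so real budgets can be handled by rounding. The significant quadrature nodes correspond to short vectors of a lattice. There may be $2^{\Omega(\ell)}$ of these, but the bound on the total budget confines them to $2^{O(\cE)}$ residue classes modulo $4$. We find the classes one query at a time and do all the arithmetic on them.

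\paragraph{A matching lower bound at every budget.}
Theorem~\ref{thm:lower} rules out time $2^{c\cE}$ under \#ETH, for an absolute constant $c>0$ and every regular budget bound between $1/\ell$ and $\ell$. It holds even if every query receives within one percent of an equal share. The difficulty is that a budget fixes both the variance of a query and its weight in the privacy loss. At a fixed total budget the variances are large, so the noise variables cannot serve as bits. We encode bits in their parities.

\paragraph{A limit on lists of nodes.}
Proposition~\ref{prop:nodes} gives a two-query allocation for which every fixed list of nodes needs $\Omega(1/\Delta)$ entries to reproduce the tail probabilities. No choice of nodes or weights makes the formula of \cite{SSW26} subpolynomial in the worst case.

\medskip
These results are asymptotic. The constants in our exponent are large, and we claim no speedup on the actual Census allocations.

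\subsection{Organization of the Paper}
Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:form} reduces it to theta sums. Section~\ref{sec:method} describes the algorithm, and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:disc} lists open questions. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Discrete Gaussian mechanism.}
The distribution $\mathcal N_\ZZ(0,1/s)$ gives $x\in\ZZ$ mass proportional to $e^{-sx^2/2}$. An \emph{allocation} is a list of positive numbers $\rho_1,\dots,\rho_m$, and its \emph{total budget} is $\rho=\frac12\sum_i\rho_i$. This is the normalization of \cite{SSW26}, where $m=160$ and $\rho=4.9622$. Let $X_i\sim\mathcal N_\ZZ(0,1/\rho_i)$ be independent, and put $S=\sum_i\rho_iX_i$. Let $P$ and $Q$ be the laws of $X$ and $X+(1,\dots,1)$. Then $Z(x)=\log(Q(x)/P(x))=\sum_i\rho_i(x_i-\frac12)$, and the privacy profile is
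\begin{equation}\label{eq:profile}
 \delta(\varepsilon)=\sum_x\bigl(Q(x)-e^\varepsilon P(x)\bigr)_+=\EE\bigl(1-e^{\varepsilon-\rho-S}\bigr)_+ .
\end{equation}

We use two facts from \cite[Lemmas 6 and 16]{CKS}. The sum $\sum_{k\in\ZZ}e^{-s(k-a)^2}$ is largest at $a=0$. Also $\EE e^{tX_i}\le e^{t^2/(2\rho_i)}$ for real $t$, so $\EE X_i^2\le1/\rho_i$. The mass function $p_s$ of $\mathcal N_\ZZ(0,1/s)$ satisfies $\partial_sp_s(x)=p_s(x)(\EE X^2-x^2)/2$, and hence $\|\partial_sp_s\|_1\le1/s$. Integrating gives the total variation bound
\begin{equation}\label{eq:tv}
 d_{\rm TV}(p_s,p_{s'})\le\tfrac12|\log(s/s')|.
\end{equation}

\paragraph{Computational problem.}
The input is a rational allocation, a rational $\varepsilon\ge0$ and an integer $\ell$. The task is to output $\delta(\varepsilon)$ to within $\Delta=2^{-\ell}$. We count bit operations, and $\poly$ denotes a polynomial in $\ell$ and the input length. We may assume that $\ell$ exceeds a large absolute constant. Logarithms are natural unless a base is shown.

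\paragraph{Hardness assumption.}
The hypothesis \#ETH is implied by the usual exponential time hypothesis. By the counting sparsification lemma of Dell et al.\ \cite{Dell}, it is equivalent to the following statement. There is $c_0>0$ such that no deterministic algorithm counts the satisfying assignments of 3-CNF formulas with $n$ clauses in time $2^{c_0n}\poly(n)$.

\section{Privacy Accounting Formulation}\label{sec:form}

The method of \cite{SSW26} computes tail probabilities of $S$. We work with the profile, from which the tails can be recovered.

\begin{proposition}[Tails from the profile]\label{prop:tail}
If every $\rho_i$ is an integer multiple of $g>0$, then for $t\in\ZZ$,
\[
 (1-e^{-g})\,\PP(S\ge gt)=\delta\bigl(\rho+g(t-1)\bigr)-e^{-g}\delta(\rho+gt).
\]
\end{proposition}

Until the end of Section~\ref{sec:method}, assume $\rho\le\ell$. If $\varepsilon\ge3\ell$, then $\delta(\varepsilon)\le\PP(S>2\ell)\le e^{-\ell^2/\rho}\le\Delta$, and we may output $0$. So assume also $\varepsilon\le3\ell$. Set $N=20\ell$ and $\alpha_i=\rho_i/N\in(0,1)$. For $\tau>0$ and $v=(k_0,\dots,k_m)\in\ZZ^{m+1}$, define
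\begin{equation}\label{eq:theta}
 q_\tau(v)=\tau k_0^2+\sum_{i=1}^m\frac{(k_i-\alpha_ik_0)^2}{\rho_i},
 \qquad
 \Theta_\tau=\sum_{v\in\ZZ^{m+1}}e^{-2\pi^2q_\tau(v)}e^{2\pi\ii\langle z,v\rangle},
\end{equation}
where $z=(-\varepsilon/N,\frac12,\dots,\frac12)$. Here $k_0$ indexes a trapezoidal node, and $k_i$ indexes a peak of the $i$th characteristic function. Thus $q_\tau(v)$ is small when a node is close to a peak of every factor, which is the event that the sieve of \cite{SSW26} tests.

\begin{proposition}[Reduction to theta sums]\label{prop:theta}
In polynomial time one can list $O(\ell^2)$ rationals $\tau\in[e^{-11\ell},1]$ such that the values $\Theta_\tau$, each known to within $e^{-4\ell}$, yield $\delta(\varepsilon)$ to within $\Delta$ in polynomial time.
\end{proposition}

The proof combines Fourier inversion of the profile, as in \cite{ZDW,Saddle}, with the standard approximation of $1/y$ by a sum of exponentials \cite{BM}.

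\section{Method}\label{sec:method}

Fix $\tau\in[e^{-11\ell},1]$ and put
\[
 R=3\sqrt\ell,\qquad M=e^{18\ell},\qquad \lambda^2=\min\{\ell/\rho,e^\ell\}\ge1 .
\]
We compute $\Theta_\tau$ in four steps. The queries are introduced one at a time, so we need intermediate forms. For $0\le j\le m$, a \emph{partial form} on $\ZZ^{j+1}$ is
\[
 q(v)=\tau k_0^2+\sum_{i=1}^jd_i(k_i-\alpha_ik_0)^2,
 \quad d_i=1/\rho_i\ \ (i<j),\quad \min\{\tau,1/\rho_j\}\le d_j\le1/\rho_j .
\]
Write $\|v\|=\sqrt{q(v)}$, and let $G(r)$ be the number of integer vectors with $\|v\|\le r$.

\paragraph{Step 1: Counting residue classes.}
The first step is the estimate that controls the running time.

\begin{proposition}[Few classes survive]\label{prop:count}
There is $D=2^{O(1+\cE(\ell,\rho))}$ such that every partial form has the following properties.
\begin{enumerate}
\item $\sum_ve^{-q(v)/\lambda^2}\le M$, and every nonzero integer vector has $\|v\|\ge Re^{-27\ell}$.
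\item The integer vectors with $\|v\|\le4R$ lie in at most $D$ classes modulo $4$.
\item $G(r)\le D\,G(r/2)$ for $0<r\le4R$.
\end{enumerate}
\end{proposition}

The reason is as follows. The budget bounds the Gaussian mass of the lattice at a scale $\lambda$ times larger than the one we need, so $G(20\lambda R)=e^{O(\ell)}$. On the other hand, each fivefold increase of the radius beyond $4R$ multiplies $G$ by at least the number of surviving classes. There is room for about $\log\lambda$ such increases.

\paragraph{Step 2: Sieving a cover.}
We next find the surviving classes without listing their members. A finite set $\cV\subset\ZZ^{j+1}$ is an \emph{$\eta$-cover} for $q$ if every integer vector $v$ with $\|v\|\le R$ has some $u\in\cV$ with
\[
 u\equiv v\pmod4,\qquad\|v-u\|\le\eta\|v\| .
\]
This is a multiscale net, in the spirit of \cite{KL}, that also records residues. Let $\cV^{(k)}$ be the set of sums of $k$ elements of $\cV$, and let
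\[
 \cK=\{4a2^s+c:\ a,s,c\in\ZZ,\ |a|\le64,\ 0\le s\le9\ell,\ 0\le c\le3\}.
\]
The operation \textsc{Prune} first deletes all vectors longer than $2R$. It then scans the rest, keeping $u$ unless it has already kept some $u'\equiv u\pmod4$ with $\|u-u'\|\le\|u\|/4$. Lengths refer to the current form.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1.} Start with $q=\tau k_0^2$ and $\cV=\textsc{Prune}(\cK)$. For $j=1,\dots,m$:
\begin{enumerate}
\item[(a)] Add the coordinate $k_j$ with $d_j=\min\{\tau,1/\rho_j\}$, and set $\cV\leftarrow\textsc{Prune}(\cV^{(5)}\times\cK)$.
\item[(b)] While $d_j<1/\rho_j$, set $d_j\leftarrow\min\{4d_j,1/\rho_j\}$ and then $\cV\leftarrow\textsc{Prune}(\cV^{(4)})$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proposition}[The sieve]\label{prop:sieve}
Algorithm 1 outputs a $\frac12$-cover for $q_\tau$ in time $D^{O(1)}\poly$.
\end{proposition}

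The form only increases during the algorithm. A short vector for the new form therefore comes from a short vector for the old one, and nothing that was discarded is needed later.

\paragraph{Step 3: Shortest vectors modulo $2$.}
Let $\cC$ be the set of classes modulo $2$ that contain a vector with $q_\tau(v)\le R^2$. Then $0\in\cC$ and $|\cC|\le D$.

\begin{proposition}[Descent]\label{prop:descent}
Given the cover of Proposition~\ref{prop:sieve}, one can find $\cC$ and all shortest vectors of each class in $\cC$ in time $D^{O(1)}\poly$.
\end{proposition}

The proof is a greedy descent. Shortest vectors modulo $2$ and descents of this kind are central to the closest vector algorithms of \cite{SFS,MV13}, and grouping nearly closest vectors by residue class is used in \cite{ADS}. The running time of \cite{MV13,ADS} is exponential in the dimension, whereas ours depends on $D$.

\paragraph{Step 4: Duplication on the surviving classes.}
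Let $\beta_s=2^s\pi^2/2$. For a class $c$ modulo $2$, put
\[
 A_s(c)=\sum_{v\equiv c}e^{-\beta_sq_\tau(v)},\qquad
 B_s(c)=\sum_{v\equiv c}e^{-\beta_sq_\tau(v)}e^{\pi\ii\langle z,v\rangle}.
\]
These numbers are real, and $\Theta_\tau=B_0(0)$. With $*$ denoting convolution on $(\ZZ/2\ZZ)^{m+1}$, the classical duplication formulas for theta functions read
\begin{equation}\label{eq:dup}
 A_s=\sqrt{A_{s+1}*A_{s+1}},\qquad B_s=(B_{s+1}*B_{s+1})/A_s .
\end{equation}
For large $s$, each sum is dominated by the shortest vectors of its class. Elkies and Kieffer \cite{EK} evaluate theta functions by starting there and applying duplication, and the first identity also underlies the sampler of \cite{ADRS}. What we add is that all classes outside $\cC$ can be dropped at every level.

\begin{proposition}[Sparse duplication]\label{prop:dup}
Given the output of Proposition~\ref{prop:descent}, one can compute $\Theta_\tau$ to within $e^{-4\ell}$ in time $D^{O(1)}\poly$.
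\end{proposition}

Propositions~\ref{prop:theta}--\ref{prop:dup} together prove the upper bound.

\begin{theorem}\label{thm:upper}
There is a deterministic algorithm that, given a rational allocation of any length with total budget $\rho\le\ell$ and a rational $\varepsilon\ge0$, computes $\delta(\varepsilon)$ to within $2^{-\ell}$ in time $2^{O(\cE(\ell,\rho))}\poly$.
\end{theorem}

Real budgets may first be rounded down to relative accuracy $e^{-5\ell}/m$. By \eqref{eq:tv}, this changes $\delta(\varepsilon)$ by $O(e^{-2\ell})$ for $\varepsilon\le3\ell$. If the budgets are multiples of a rational $g\le1$, Proposition~\ref{prop:tail} and the symmetry of $S$ give its tail probabilities, with $\ell$ replaced by $\ell+\log_2(1/g)+O(1)$. At a fixed budget, the time is thus subpolynomial in the common denominator as well.

\section{Lower Bounds}\label{sec:lower}

\subsection{Lists of nodes}

The formula of \cite{SSW26} uses one set of nodes $\zeta_k$ for all thresholds. As a function of the integer threshold $t$, it is an affine function plus a linear combination of the exponentials $e^{\pm\ii\zeta_kt}$. The next result allows arbitrary complex nodes and weights.

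\begin{proposition}\label{prop:nodes}
Fix $\rho>0$ and put $\pi_0=(1+2\sqrt{\pi/\rho})^{-2}$. Let $\Delta=2^{-\ell}\le\pi_0/4$, and take the allocation $\rho_1=\rho(1-\Delta)$, $\rho_2=\rho(1+\Delta)$. Suppose that complex numbers $a,a',c_k$ and $z_k\ne0$ satisfy
\[
 \Bigl|\PP(S\ge\rho\Delta t)-a-a't-\sum_{k=1}^Kc_kz_k^t\Bigr|\le\Delta
 \quad\text{for all integers }|t|\le1/\Delta .
\]
Then $K+1\ge\pi_0^2/(36\Delta)$.
\end{proposition}

This instance is easy by direct summation. It limits only the form of the computation.

\subsection{Arbitrary algorithms}

The general lower bound comes from a reduction that spends $O(\log(2+n/\rho))$ bits of accuracy per clause.

\begin{proposition}[Reduction from counting]\label{prop:red}
For every $\eta>0$ there are an integer $C_\eta\ge1$ and a deterministic algorithm with the following property. Given a 3-CNF formula with $n$ clauses and a rational $\rho\in[n^{-2},n]$, it counts the satisfying assignments in time $2^{\eta n}\poly$, using $O(n)$ values of privacy profiles. Each value is needed to within $2^{-C_\eta n\log(2+n/\rho)}$, at some $\varepsilon\in[0,2\rho]$. Each allocation has length $m=O(n)$ and total budget exactly $\rho$, and every $\rho_i$ is within one percent of $2\rho/m$.
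\end{proposition}

The formula is first encoded in the weight enumerator of a system of parity equations, by a clause gadget familiar from \cite{Has}. That enumerator is the Gaussian mass of a translated Construction A lattice \cite{CS}. We realize this lattice exactly, up to scale, as the solution set of integer linear equations. The equations are then compressed into small perturbations of equal budgets.

Call a rational-valued function $\rho(\ell)$ \emph{regular} if it is computable in time polynomial in $\ell$ and, for all large $\ell$, satisfies $1/\ell\le\rho(\ell)\le\ell$ and $\rho(\ell+1)\le2\rho(\ell)$.

\begin{theorem}\label{thm:lower}
Assume \#ETH. There is an absolute constant $c>0$ such that, for every regular $\rho(\ell)$, no deterministic algorithm computes $\delta(\varepsilon)$ to within $2^{-\ell}$ for all allocations of total budget at most $\rho(\ell)$ in time $2^{c\,\cE(\ell,\rho(\ell))}\poly$. This holds even if all $\rho_i$ are within one percent of their mean. If $\rho(\ell)$ is constant, it holds for allocations with exactly that total budget.
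\end{theorem}

\section{Discussion}\label{sec:disc}

Since $\cE(\ell,\rho)$ increases with $\rho$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match for every regular budget bound. The worst-case cost is governed by the ratio of the number of requested digits to the total budget. It is subpolynomial in $1/\Delta$ when that ratio tends to infinity. Under \#ETH it is not subpolynomial when the ratio is a constant, and it is not polynomial in $\log(1/\Delta)$ even at a fixed budget. So no lattice reduction can make the sieve of \cite{SSW26} run in polynomial time on all allocations, unless \#ETH fails.

The hard allocations use budgets with many digits. They do not conflict with the success of \cite{SSW26} on the Census, whose budgets have small denominators. We have not determined the constant in the exponent. It would also be useful to know whether a version of Algorithm 1 with smaller sumsets is practical when allocations come from numerical optimization and have no small common denominator.

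\appendix

\section{Proofs for Section~\ref{sec:form}}

\subsection{Proof of Proposition~\ref{prop:tail}}
Insert \eqref{eq:profile} on the right side. An atom of $S$ at $gk$ contributes nothing if $k<t$. If $k\ge t$, its mass is multiplied by $(1-e^{g(t-1-k)})-e^{-g}(1-e^{g(t-k)})=1-e^{-g}$. \qed

\subsection{Proof of Proposition~\ref{prop:theta}}
For real $y$, put $F(y)=e^{-y/2}(1-\delta(y))$. Since $1-\delta(y)=\sum_x\min\{Q(x),e^yP(x)\}$,
\[
 F(y)=\sum_x\sqrt{P(x)Q(x)}\,e^{-|Z(x)-y|/2},\qquad 0\le F(y)\le e^{-|y|/2}.
\]
As $\varepsilon\le3\ell$, it suffices to find $F(\varepsilon)$ to within $e^{-3\ell}$.

\paragraph{Trapezoidal rule.}
The bound on $F$ gives $\sum_{j\in\ZZ}F(\varepsilon+jN)=F(\varepsilon)+O(e^{-8\ell})$. Let $y_k=\frac14+(2\pi k/N)^2$. The Fourier series $\sum_je^{-|x+jN|/2}=N^{-1}\sum_ke^{2\pi\ii kx/N}/y_k$ yields
\begin{equation}\label{eq:trap}
 \sum_jF(\varepsilon+jN)=\frac1N\sum_{k_0\in\ZZ}\frac{e^{-2\pi\ii k_0\varepsilon/N}\phi(k_0)}{y_{k_0}},
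 \qquad \phi(k_0)=\sum_x\sqrt{P(x)Q(x)}\,e^{2\pi\ii k_0Z(x)/N}.
\end{equation}
Here $|\phi|\le1$ and $N^{-1}\sum_k1/y_k\le2$. The $i$th factor of $\sqrt{P(x)Q(x)}$ is $e^{-\rho_i/8}e^{-\rho_i(x_i-1/2)^2/2}$ divided by $\sum_ke^{-\rho_ik^2/2}$. Poisson summation in each numerator and denominator gives
\begin{equation}\label{eq:phi}
 \phi(k_0)=a_0\prod_{i=1}^m\sum_{k_i\in\ZZ}(-1)^{k_i}e^{-2\pi^2(k_i-\alpha_ik_0)^2/\rho_i},
 \qquad a_0=e^{-\rho/4}\prod_{i=1}^m\Bigl(\sum_ke^{-2\pi^2k^2/\rho_i}\Bigr)^{-1}\le1 .
\end{equation}

\paragraph{Gaussian windows.}
Let $\xi=\log(1+1/(10\ell))$ and $u_j=e^{j\xi}$, which is rational. Poisson summation for $s\mapsto e^{s-ye^s}$ gives, uniformly in $y>0$,
\[
 \xi\sum_{j\in\ZZ}u_je^{-u_jy}=\frac1y\sum_{k\in\ZZ}\Gamma(1-2\pi\ii k/\xi)\,y^{2\pi\ii k/\xi}=\frac{1+O(e^{-10\ell})}y ,
\]
because $|\Gamma(1+\ii t)|^2=\pi t/\sinh(\pi t)$. Substituting this for $1/y_{k_0}$ in \eqref{eq:trap} costs $O(e^{-10\ell})$. The total contribution of an index $j$ is then at most
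\[
 \frac\xi N\,u_je^{-u_j/4}\sum_ke^{-4\pi^2u_jk^2/N^2}\le\xi u_je^{-u_j/4}(1+u_j^{-1/2}).
\]
So the indices with $u_j\notin[e^{-10\ell},50\ell]$ contribute $O(e^{-5\ell})$. Keep the other $O(\ell^2)$ indices, and put $\tau_j=2u_j/N^2\in[e^{-11\ell},1]$. By \eqref{eq:phi},
\[
 F(\varepsilon)=\frac{a_0\xi}N\sum_ju_je^{-u_j/4}\,\Theta_{\tau_j}+O(e^{-5\ell}).
\]
The coefficients are positive, sum to at most $1$, and can be computed to $O(\ell)$ bits in polynomial time. \qed

\section{Proofs for Section~\ref{sec:method}}

\subsection{Proof of Proposition~\ref{prop:count}}
Sum $e^{-q(v)/\lambda^2}$ over $k_1,\dots,k_j$ with $k_0$ fixed, and use that each one-dimensional sum is largest at shift zero. This bounds the total by a product of centered sums. The coefficients $\tau$ and $d_j$ are at least $e^{-11\ell}$, so each of their sums is at most $1+\lambda\sqrt\pi\,e^{11\ell/2}\le e^{7\ell}$. For $1\le i<j$, the inequality $e^{-x}\le1/(ex)$ gives
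\[
 \sum_ke^{-k^2/(\rho_i\lambda^2)}\le1+2\rho_i\lambda^2 .
\]
The product of these factors is at most $e^{4\rho\lambda^2}\le e^{4\ell}$. This proves the bound $M$, and hence
\begin{equation}\label{eq:G}
 G(r)\le\exp(18\ell+r^2/\lambda^2).
\end{equation}
The multiples of a nonzero vector $v$ show that $G(R)\ge R/\|v\|$, while $G(R)\le e^{27\ell}$. Part 1 follows.

Suppose that $D'$ classes modulo $4$ meet the ball of radius $4R$, and choose a representative $u$ of each in that ball. For $r\ge4R$, the vectors $u+4v$ with $\|v\|\le r$ are distinct and have length at most $5r$. Thus $G(5r)\ge D'G(r)$. With $J=1+\lfloor\log_5\lambda\rfloor$, iteration and \eqref{eq:G} give
\[
 (D')^J\le G(5^J\cdot4R)\le G(20\lambda R)\le e^{3618\ell}.
\]
Take $D=e^{3618\ell/J}$. Since $J=\Omega(\log(2+\lambda^2))$, we have $\log D=O(1+\cE)$, which proves part 2.

For part 3, fix $v'$ in the ball of radius $r$. The map $v\mapsto(v-v')/4$ sends the members of its class in that ball injectively into the ball of radius $r/2$. There are at most $D$ classes. \qed

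\subsection{Proof of Proposition~\ref{prop:sieve}}

\begin{lemma}\label{lem:cover}
Let $q$ be a partial form.
\begin{enumerate}
\item If $\cV$ is a $\frac12$-cover, then $\cV^{(k)}$ is a $2^{-k}$-cover.
\item \textsc{Prune} turns a $\frac18$-cover into a $\frac12$-cover with $O(\ell D^6)$ elements.
\item Every integer $k$ with $|k|\le e^{6\ell}$ has some $k'\in\cK$ with $k'\equiv k\pmod4$ and $|k-k'|\le|k|/32$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, approximate $v$ by $u\in\cV^{(k-1)}$, and then approximate $v-u$ by an element of $\cV$.

For part 2, let $u$ approximate $v$, so that $\|u\|\le\frac98\|v\|\le2R$. Some kept $u'\equiv u$ has $\|u-u'\|\le\|u\|/4$. Hence $\|v-u'\|\le(\frac18+\frac9{32})\|v\|\le\|v\|/2$. To bound the size, consider kept vectors of one class with lengths in $(r/2,r]$, where $r\le2R$. Their mutual distances exceed $r/8$. The lattice balls of radius $r/16$ around them are disjoint and lie in the ball of radius $2r$. By Proposition~\ref{prop:count}, there are at most $G(2r)/G(r/16)\le D^5$ of them. There are at most $D$ classes, and $O(\ell)$ dyadic values of $r$ account for all nonzero vectors.

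For part 3, write $k=4b+c$ with $0\le c\le3$. If $|b|\le64$, take $k'=k$. Otherwise choose $s$ with $32<|b|/2^s\le64$, and let $a$ be an integer nearest to $b/2^s$. Then $k'=4a2^s+c$ satisfies $|k-k'|\le2^{s+1}\le|b|/16\le|k|/32$.
\end{proof}

We show that every input to \textsc{Prune} is a $\frac18$-cover for the current form. For the first call this is part 3, since $R/\sqrt\tau\le e^{6\ell}$.

In step (a), let $q$ be the old form, and put
\[
 q'(v,k)=q(v)+d_j(k-\alpha_jk_0)^2,\qquad q''(v,k)=q(v)+d_jk^2 .
\]
As $d_j\alpha_j^2k_0^2\le\tau k_0^2\le q(v)$, we have $q'\le3q''$ and $q''\le3q'$. Suppose $q'(v,k)\le R^2$. Then $q(v)\le R^2$ and $|k|\le R\sqrt{3/d_j}\le e^{6\ell}$. Parts 1 and 3 give a congruent pair $(u,k')\in\cV^{(5)}\times\cK$ with $q''(v-u,k-k')\le32^{-2}q''(v,k)$. So this set is a $\frac3{32}$-cover for $q'$.

In step (b), the old and new forms satisfy $q\le q'\le4q$. A vector of length at most $R$ for $q'$ has length at most $R$ for $q$. Therefore the $\frac1{16}$-cover $\cV^{(4)}$ for $q$ is a $\frac18$-cover for $q'$.

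There are polynomially many rounds. Each handles $(\ell D)^{O(1)}$ vectors with entries $e^{O(\ell)}$, and all comparisons are between rational numbers. \qed

\subsection{Proof of Proposition~\ref{prop:descent}}
Write $q=q_\tau$. From each starting point $x\in\cV$, repeat the following $O(\ell)$ times: replace $x$ by a shortest element of $\{x-4u:u\in\cV\}$. Discard the results longer than $R$, and keep the shortest results in each class modulo $2$. It suffices to show that every shortest vector $v$ of a class in $\cC$ is a result.

Let $\langle\cdot,\cdot\rangle_q$ be the inner product of $q$. For an integer vector $y$, the inequalities $q(v\pm2y)\ge q(v)$ give $|\langle v,y\rangle_q|\le q(y)$. Therefore
\begin{equation}\label{eq:gap}
 8q(y)\le q(v+4y)-q(v)\le24q(y).
\end{equation}
The cover contains a starting point $v+4y$ with $\|y\|\le R/8$. Its gap $q(v+4y)-q(v)$ is at most $3R^2/8$. The gap never increases, because $0\in\cV$. So by \eqref{eq:gap}, every iterate $v+4y$ has $\|y\|\le R$.

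At such an iterate, some $u\in\cV$ has $\|y-u\|\le\|y\|/2$. The next gap is at most $24q(y-u)\le6q(y)$, which is at most $\frac34$ of the current gap. After $O(\ell)$ steps the gap is below $8R^2e^{-54\ell}$. Then \eqref{eq:gap} and part 1 of Proposition~\ref{prop:count} force $y=0$. \qed

\subsection{Proof of Proposition~\ref{prop:dup}}
The substitution $(v,v')=(x+y,x-y)$ is a bijection from the pairs with $x+y\equiv c$ to the pairs with $v\equiv v'\equiv c\pmod2$. It satisfies $q(v)+q(v')=2q(x)+2q(y)$. Expanding $A_s(c)^2$ and $B_s(c)A_s(c)$ now proves \eqref{eq:dup}. Also $|B_s|\le A_s$ and $\sum_cA_s(c)\le M$, by Proposition~\ref{prop:count}.

\paragraph{Dropping classes.}
Fix $T\ge1$. Let $\tilde A_T,\tilde B_T$ equal $A_T,B_T$ on $\cC$. Define $\tilde A_s,\tilde B_s$ on $\cC$ for $s<T$ by \eqref{eq:dup}, and set all these functions to zero outside $\cC$. By induction, $|\tilde B_s|\le\tilde A_s\le A_s$. Since $0\in\cC$, also $\tilde A_s>0$ on $\cC$. We claim that
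\begin{equation}\label{eq:trunc}
 \|A_s-\tilde A_s\|_\infty,\ \|B_s-\tilde B_s\|_\infty\le\eta_s:=8Me^{-(\beta_s-1)R^2}.
\end{equation}
Outside $\cC$ this follows from $A_s(c)\le e^{-(\beta_s-1)R^2}\sum_ve^{-q(v)}$. This also settles $s=T$.

On $\cC$ we use an elementary inequality. Suppose $x,x'>0$, $|y|\le x$, $|y'|\le x'$, and $|x-x'|,|y-y'|\le\eta$. Then
\[
 |\sqrt x-\sqrt{x'}|\le\sqrt\eta,\qquad|y/\sqrt x-y'/\sqrt{x'}|\le2\sqrt\eta .
\]
For the second bound, assume $x\ge x'$. If $x\le\eta$, both quotients have absolute value at most $\sqrt\eta$. Otherwise their difference is at most $|y-y'|/\sqrt x+\sqrt x-\sqrt{x'}$.

Given \eqref{eq:trunc} at level $s+1$, each convolution has error at most $2M\eta_{s+1}$. The errors at level $s$ are therefore at most
\[
 2\sqrt{2M\eta_{s+1}}=8Me^{-(\beta_s-1/2)R^2}\le\eta_s .
\]
This proves the claim. In particular, $|\Theta_\tau-\tilde B_0(0)|\le\eta_0\le e^{-5\ell}$.

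\paragraph{Starting values and rounding.}
Call approximations at level $s$ \emph{$\omega$-close} if they differ from $\tilde A_s(c)$ and $\tilde B_s(c)$ by at most $\omega\tilde A_s(c)$ for all $c\in\cC$. If $\omega\le1/20$ at level $s+1$, both convolutions have error at most $3\omega\tilde A_s(c)^2$. After the square root and the division, the results are $6\omega$-close. With rounding, we may take them to be $8\omega$-close. It therefore suffices to start with $\omega=8^{-T}e^{-23\ell}$, which leads to a final error of at most $e^{-23\ell}M=e^{-5\ell}$.

Let $\Lambda$ be a common denominator of the coefficients of $q$. In a class of $\cC$ with minimum $\mu\le R^2$, every other value of $q$ is at least $\mu+1/\Lambda$. The vectors that are not shortest thus contribute at most
\[
 Me^{-(\beta_T-1)(\mu+1/\Lambda)}\le e^{27\ell-(\beta_T-1)/\Lambda}A_T(c).
\]
For $T=\lceil2\log_2(\Lambda\ell)\rceil+O(1)$, the factor on the right is below $\omega/2$. So the shortest vectors supply the starting values. This $T$ is polynomially bounded, and $e^{-\beta_TR^2}\le\tilde A_s\le M$ on $\cC$. Floating-point numbers with polynomially long mantissas and exponents therefore suffice. Each level takes $O(|\cC|^2)$ arithmetic operations. \qed

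\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Proposition~\ref{prop:nodes}}
We use the trace bound for the rank of a perturbed identity matrix (see \cite{Alon}). Let $L=1/\Delta$. The variable $S/(\rho\Delta)=(L-1)X_1+(L+1)X_2$ is an integer. Call its mass function $p$. Since $\rho_i\ge\rho/2$, we have $p(0)\ge\PP(X_1=X_2=0)\ge\pi_0$.

Taking differences in the hypothesis gives a linear combination $\tilde p$ of $K+1$ exponentials with $|\tilde p(t)-p(t)|\le2\Delta$ for $|t|<L$. The $L\times L$ matrix with entries $\tilde p(s-s')$ has rank at most $K+1$. Its trace has absolute value at least $L\pi_0/2$. Its Frobenius norm is at most $\sqrt L+2L\Delta\le3\sqrt L$. The squared absolute trace is at most the rank times the squared Frobenius norm, which gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:red}}
We may assume that $n$ is large, that every variable occurs, and that every clause has three literals, with repetitions allowed. Put $\kappa=\lceil\sqrt{n/\rho}\rceil$, so that $\log(2\kappa)=\Theta(\log(2+n/\rho))$.

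\paragraph{Step 1: Parity equations.}
For each occurrence $o$ of a literal, take bits $y_o,\bar y_o$ with $y_o+\bar y_o\equiv1\pmod2$. The bit $y_o$ is the truth value of the literal. Link consecutive occurrences of each variable by $y_o+y_{o'}\equiv0$ or $1$, according to their signs. For a clause with bits $y_1,y_2,y_3$, add seven bits
\[
 z_I\equiv1+\sum_{i\in I}y_i,\qquad\emptyset\ne I\subseteq\{1,2,3\}.
\]
These are enforced by $z_{\{i\}}+y_i\equiv1$ and, for $|I|\ge2$ and $i=\max I$, by $z_I+z_{I\setminus\{i\}}+y_i\equiv0$. Three of the seven bits equal $1$ if the clause is satisfied, and all seven otherwise.

The system has $p=13n$ bits and at most $p$ equations. Each equation involves at most three bits, and each bit occurs in at most seven equations. Solutions correspond to truth assignments. Let $W(x)$ be the sum of $x^{\text{Hamming weight}}$ over the solutions. Its degree is at most $p$, and its coefficient of $x^{6n}$ is the number of satisfying assignments.

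\paragraph{Step 2: Integer equations.}
Replace the bits by integer variables $Y_1,\dots,Y_p$. For each parity equation, let $V\in\ZZ^4$ list its variables and its right side ($0$ or $1$), padded with zeros. Add four integer variables $U$ with $2U=\mathsf HV$, where $\mathsf H$ is a $4\times4$ Hadamard matrix. Such a $U$ exists exactly when the parity equation holds, and then $\|U\|_2=\|V\|_2$.

If $Y_j$ occurs in $e_j$ parity equations, add $7-e_j$ variables equal to $Y_j$ and one equal to $\kappa Y_j$. Then, for every variable so far, add one equal to its negative. This gives $m_0\in[p,26p]$ variables. Finally, for each $m\in\{m_0,\dots,m_0+p\}$, add $m-m_0$ variables constrained to be zero.

Write the resulting system as $\bA x=\bb$ with $x\in\ZZ^m$. It has fewer than $m$ rows, each column of $\bA$ has $\ell_1$ norm $O(\kappa)$, and $\|\bb\|_1=O(n)$. Its solutions correspond bijectively to the $Y\in\ZZ^p$ that satisfy the parity equations. Every solution has
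\[
 \sum_ix_i=0,\qquad\|x\|_2^2=2(8+\kappa^2)\|Y\|_2^2+2b_0,
\]
where $b_0$ is the number of parity equations with right side $1$.

Let $\bar\rho=2\rho/m$, so that $\bar\rho<1$ and $\bar\rho=\Omega(\kappa^{-2})$. Let $X^\circ$ have $m$ independent $\mathcal N_\ZZ(0,1/\bar\rho)$ coordinates. Put
\[
 \nu=\bar\rho(8+\kappa^2),\qquad\theta_a=\sum_{k\equiv a\ (2)}e^{-\nu k^2},\qquad\vartheta=\sum_ke^{-\bar\rho k^2/2}=O(\kappa).
\]
Grouping the vectors $Y$ by their parities gives the exact identity
\begin{equation}\label{eq:enum}
 \PP(\bA X^\circ=\bb)=\vartheta^{-m}e^{-\bar\rho b_0}\,\theta_0^{\,p}\,W(\theta_1/\theta_0).
\end{equation}

\paragraph{Step 3: Interpolation.}
We have $n\le\rho(8+\kappa^2)\le12n$ and $13n\le m\le351n$. As $m$ varies, $\nu$ therefore stays in a fixed compact subinterval of $(0,\infty)$, and consecutive values differ by $\Omega(1/n)$. For $x=\theta_1/\theta_0\in(0,1)$, Jacobi's triple product gives
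\[
 \frac{1-x}{1+x}=\prod_{j\ge1\text{ odd}}\tanh^2(j\nu/2).
\]
Hence $dx/d\nu<0$, and this derivative is bounded away from zero on the interval. The $p+1$ points $x_m$ thus satisfy $|x_m-x_{m'}|\ge c_1|m-m'|/p$ for an absolute $c_1>0$.

In Lagrange's formula, the coefficients of each numerator have absolute value at most $2^p$. Each denominator has absolute value at least $(c_1/p)^pj!\,(p-j)!\ge(c_1/2e)^p$ for some $0\le j\le p$. So errors in the values $W(x_m)$ are amplified by $2^{O(n)}$. By \eqref{eq:enum}, the integer coefficients of $W$ can be recovered in polynomial time from the probabilities $\PP(\bA X^\circ=\bb)$, each known to within
\[
 \gamma=(2\kappa)^{-C_1n},
\]
where $C_1$ is an absolute constant. From now on $m$ is fixed.

\paragraph{Step 4: Compression to one equation.}
The sub-Gaussian bound and a union bound over signs give $\PP(\|X^\circ\|_1>h)\le2^me^{-\bar\rho h^2/(2m)}$. This is at most $\gamma/4$ for some integer $h=O(n\kappa^2)$. Choose an integer $h'=O(n\kappa^3)$, at least $n$, such that $\|x\|_1\le h$ implies $\|\bA x-\bb\|_1\le h'$. We construct an integer vector $r$ with
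\begin{equation}\label{eq:hash}
 \langle r,y\rangle\ne0\ \text{ for all integer $y$ with }0<\|y\|_1\le h',\qquad\log\|r\|_\infty=O_\eta(n\log(2\kappa)).
\end{equation}

Let $\sigma\in(0,\frac12)$ be a small constant. Split the coordinates into blocks of length $d=\lfloor\sigma n/\log(2\kappa)\rfloor\ge1$, padding the last block. The set $\mathcal Y=\{y\in\ZZ^d:\|y\|_1\le h'\}$ has size
\[
 |\mathcal Y|\le2^d\binom{h'+d}d\le(4eh'/d)^d=2^{O(\sigma\log(1/\sigma)n)}.
\]
Choose $r'_1,\dots,r'_d\in\{0,\dots,|\mathcal Y|\}$ in order, so that $\langle r',y\rangle\ne0$ for every nonzero $y\in\mathcal Y$. This is possible because each $y$ excludes at most one value, at its last nonzero coordinate. For small enough $\sigma$, it takes time $2^{\eta n}\poly$.

Put $B=h'|\mathcal Y|+1$ and $r=(r',Br',B^2r',\dots)$. The inner product of $r'$ with the first nonzero block of $y$ is nonzero and smaller than $B$ in absolute value, so the later blocks cannot cancel it. There are $O(\log(2\kappa)/\sigma)$ blocks, and $\log B=O(n)$. This proves \eqref{eq:hash}.

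Now set
\[
 w=m\bA^{\!\top}r-\langle\mathbf1,\bA^{\!\top}r\rangle\mathbf1,\qquad t=m\langle r,\bb\rangle .
\]
Then $\sum_iw_i=0$. If $\sum_ix_i=0$, then $\langle w,x\rangle-t=m\langle r,\bA x-\bb\rangle$. So for $\|x\|_1\le h$, the system $\bA x=\bb$ holds exactly when $\sum_ix_i=0$ and $\langle w,x\rangle=t$.

\paragraph{Step 5: The allocation.}
Take an integer $L>100(h+m/\gamma)\|w\|_\infty+|t|+2$ with $\log L=O_\eta(n\log(2\kappa))$, and define
\[
 \rho_i=\bar\rho\,(1+w_i/L),\qquad g=\bar\rho/L .
\]
The total budget is exactly $\rho$, and each $\rho_i$ is a multiple of $g$ within one percent of $\bar\rho$. We have $S/g=L\sum_iX_i+\langle w,X\rangle$. If $\|X\|_1\le h$, then $|\langle w,X\rangle-t|<L$, so $S=gt$ exactly when $\bA X=\bb$. By \eqref{eq:tv}, the laws of $X$ and $X^\circ$ are within $m\|w\|_\infty/L\le\gamma/100$ in total variation. Hence
\[
 |\PP(S=gt)-\PP(\bA X^\circ=\bb)|\le\gamma/2 .
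\]
Proposition~\ref{prop:tail} expresses $\PP(S=gt)$ through $\delta$ at the three points $\rho+g(t+j)$, $j\in\{-1,0,1\}$, which lie in $[0,2\rho]$. Errors in these values are amplified by at most $8/g$. Accuracy $g\gamma/32=(2\kappa)^{-O_\eta(n)}$ therefore suffices. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $c_0$ be the constant in \#ETH. Take $C=C_{c_0/2}$ from Proposition~\ref{prop:red}, and put $c=c_0/(10C)$. Suppose that an algorithm as in the theorem exists.

Write $b(\ell)=\lceil\log_2(2+\ell/\rho(\ell))\rceil$. Given a formula with a large number $n$ of clauses, find the least $\ell\ge n$ with $\ell\ge Cn\,b(\ell)$. Regularity gives $b(\ell)=O(\log\ell)$, so $\ell=O(n\log n)$. It also gives $b(\ell-1)\le b(\ell)+1$. By minimality, $\ell-1<Cn(b(\ell)+1)$, and therefore $\cE(\ell,\rho(\ell))\le5Cn$.

Apply Proposition~\ref{prop:red} with budget $\rho'=\min\{\rho(\ell),n\}\in[n^{-2},n]$. Since $n/\rho'\le\ell/\rho(\ell)$, we have $\ell\ge Cn\log(2+n/\rho')$, so tolerance $2^{-\ell}$ suffices. The assumed algorithm supplies each profile value in time $2^{5cCn}\poly(n)=2^{c_0n/2}\poly(n)$. This counts the satisfying assignments in time $2^{c_0n/2}\poly(n)$, contradicting \#ETH. All budgets used are within one percent of their mean. If $\rho(\ell)$ is a constant, then $\rho'$ equals that constant for large $n$. \qed

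\end{document}
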